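# Partial Convolution with the Average Kernel: PosSLP-Hardness of Isotropic Total Variation Deblurring and a Doubly Exponential Lower Bound for Linearized ADMM

Claude

*Autonomous unpublished manuscript*

**Abstract:** Shen and Ji proposed a partial convolution model for image deblurring, together with a linearized alternating direction method of multipliers (ADMM) with extension step. We ask how hard it is to approximate the restored image, rather than the optimal value. We consider isotropic total variation, circular boundary condition, an average kernel of size $w\ge5$, a fidelity weight $\mu\ge50w^2$, and worst-case masks. First, computing one pixel of the unique minimizer to constant accuracy is PosSLP-hard, even for noise-free data from an image with five gray levels. Second, for fixed algorithm parameters, there are $n\times n$ instances, generated by bounded integer images, on which the linearized ADMM keeps a relative error of at least 30% for $2^{2^{cn}}$ iterations. For rational parameters, a doubly exponential number of iterations also suffices.

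**Keywords:** convex optimization, total variation, partial convolution, linearized ADMM, arithmetic circuit, iteration complexity.

**AMS classification (2010):** 90C25, 68Q17, 94A08

## 1 Introduction

In this paper, we study the cost of restoring a blurred image from a subset of its pixels. An image is a function $x:\mathbb Z_n^2\to\mathbb R$. Its discrete gradient and its blur by the average kernel of size $w$ are

$$D_ix=\big(x(i+e_1)-x(i),\ x(i+e_2)-x(i)\big),\qquad (Kx)(i)=w^{-2}\sum_{0\le j_1,j_2<w}x(i-j).$$

Centering the kernel would only translate the data. Throughout, $\|\cdot\|$ is the Euclidean norm.

To handle impulsive noise, Shen and Ji [15] retain the observation $f$ only on a set $\Omega$ of trusted pixels. They consider two total variation (TV) models:

$$\textbf{Partial TVL1 model}\qquad \min_x\ F(x)=\sum_i\|D_ix\|+\mu\sum_{i\in\Omega}|(Kx-f)(i)|,\tag{1.1}$$

$$\textbf{Partial noiseless model}\qquad \min_x\ \sum_i\|D_ix\|\quad\text{s.t.}\quad P_\Omega Kx=P_\Omega f.\tag{1.2}$$

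Their default setting is the average kernel with $w=7$ and circular boundary condition. They solve (1.1) by a linearized ADMM with extension step, and prove that it converges.

Both models are second-order cone programs, so their optimal values can be approximated to high accuracy in polynomial time. However, the object of interest is the image. This raises the following question: *can the minimizer of (1.1) be approximated efficiently, even coarsely, and how long can the linearized ADMM take to approach it?*

For anisotropic TV, where $\|D_ix\|$ is replaced by $\|D_ix\|_1$, the model is a linear program and an exact minimizer can be found in polynomial time. We show that the isotropic model behaves differently. Fix $w\ge5$ and $\mu\ge50w^2$.

- Approximating one pixel of the minimizer is at least as hard as PosSLP, the problem of deciding whether an arithmetic circuit computes a positive integer (Theorem 3.2).
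- For fixed parameters, the linearized ADMM can need $2^{2^{cn}}$ iterations to bring the relative error below 30% (Theorem 4.1). This uses no complexity assumption. The amplitude of the hard images depends on the parameters, but not on $n$.

In both results the minimizer is unique, no retained pixel is corrupted, and at most a fraction $2/w^2$ of the pixels is missing. The images and masks are specially designed.

The rest of the paper is organized as follows. Section 2 reviews related results and recalls the algorithm. Section 3 presents the construction and proves hardness. Section 4 treats the iteration complexity, and Section 5 concludes.

## 2 Brief review on existing results

The cone programming approach to TV restoration is developed in [9]. For ADMM, there are $O(1/k)$ ergodic bounds [10], local linear convergence results for isotropic TV under additional assumptions [8], and polynomial lower bounds on KKT residuals [4]. These results do not bound, in terms of the input size, the time needed to approach the minimizer.

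Several structured problems are known to be as hard as general linear programming, including the local marginal polytope relaxation [14] and two-commodity flow [5]. Linear systems arising from TV on general graphs are as hard as arbitrary linear systems [11]. All these reductions start from problems solvable in polynomial time. Bajaj [2] showed that minimizers of sums of Euclidean norms need not be expressible by radicals, which does not prevent their approximation.

We start from a different problem. A *straight-line program* is a sequence $N_0=1,N_1,\dots,N_T$, in which each later term is specified as the sum, difference or product of two earlier terms. **PosSLP** asks whether $N_T>0$. Allender et al. [1] showed that it lies in the counting hierarchy, and that a PosSLP oracle solves the sum-of-square-roots problem in polynomial time. To our knowledge, PosSLP is not known to lie in NP.

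We borrow three ideas.

- Tarasov and Vyalyi [16] compared circuits made of additions and squarings to prove PosSLP-hardness of exact semidefinite feasibility. Repeated squaring in conic programs goes back to Khachiyan, see [13].
- Etessami and Yannakakis [6] proved PosSLP-hardness of getting close to a Nash equilibrium. Computing at a doubly exponentially small scale, where a curved function acts like a square, is a technique from [6, 12].
- An average filter is a quotient of difference operators, see, e.g., [7].

Our task is to perform this arithmetic with a fixed blur on the pixel grid, where norms occur only in the objective and all have the same weight. Since the relevant quantities are doubly exponentially small, all unwanted TV terms must cancel exactly.

We now recall the algorithm of [15], whose extension step is based on [17]. Write $F(x)=\Theta(Bx-\hat f)$, where $B=\binom{D}{P_\Omega K}$, $\hat f=\binom{0}{P_\Omega f}$, and $\Theta$ is the sum of norms in (1.1). We take the image as the linearized block. With $u=(x,\lambda)$, the iteration is

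$$\begin{cases}
\zeta^k=\arg\min_\zeta\ \Theta(\zeta)+\zeta^T\lambda^k+\frac1{2s}\|Bx^k-\zeta-\hat f\|^2,\\
\tilde x^k=x^k+\frac1rB^Tp^k,\quad\text{where } p^k=\lambda^k-\frac1s(Bx^k-\zeta^k-\hat f),\\
\tilde\lambda^k=\lambda^k-\frac1s(B\tilde x^k-\zeta^k-\hat f),\\
u^{k+1}=u^k-\alpha_k(u^k-\tilde u^k).
\end{cases}\tag{2.3}$$

Let $G=\operatorname{diag}(rI,sI)$. The step is $\alpha_k=\gamma\alpha_k^*$, where $\gamma\in(0,2)$ and

$$\alpha_k^*=1+\frac{(\lambda^k-\tilde\lambda^k)^TB(x^k-\tilde x^k)}{\|u^k-\tilde u^k\|_G^2}.\tag{2.4}$$

We set $\alpha_k^*=1$ at a fixed point. Formula (2.4) is the step given by inequality (3.24) of [15]; the formula displayed in that paper has an extra factor $rs$ in the cross term.

Since $\|B\|^2\le9$, the condition $\|B^TB\|<4rs$ of [15] holds on every instance when $4rs>9$. In that case $|\alpha_k^*-1|\le3/(2\sqrt{rs})<1$.

## 3 Our construction

We pass from a straight-line program to a circuit, then to a sum of norms, then to two arrays, and finally to an image. In this section, the constants in error terms $O(\cdot)$ are absolute.

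### 3.1 Circuits

Let $\phi(\sigma)=1-\sqrt{1-\sigma^2}$. On $[0,1]$ we have

$$\sigma^2/2\le\phi(\sigma)\le(1+\sigma^2)\sigma^2/2\le\sigma^2.$$

A *circuit* with $L\ge6$ gates has the input $y_0=\sqrt{1+\delta^2}-1$, where $\delta=2^{-L}$. It computes

$$\sigma_g=\sum_{j<g}m_{gj}y_j,\qquad y_g=\phi(\sigma_g)\quad(1\le g\le L),\qquad Y_\pm=\sum_{j\ge1}m_{\pm j}y_j.\tag{3.5}$$

Here $m_{gj}\in\{0,1,2\}$, $\sum_jm_{gj}\le8$, and $m_{\pm j}\in\{0,1\}$. Since $y_0\le\delta^2/2$, induction gives $y_g\le64y_0^2\le y_0$ and $\sigma_g\le\delta$.

**Lemma 3.1** *Fix $L_0$. From a straight-line program one can construct in polynomial time a circuit with $L\ge L_0$ gates, such that $Y_+>Y_-$ if the output of the program is positive, and $Y_+<Y_-$ otherwise.*

**Proof:** Replacing the output $N$ by $2N-1$, we may assume $N_T\ne0$. Begin with a chain of $T+3$ gates $y_g=\phi(y_{g-1})$. Its last value $\kappa$ satisfies $0<\kappa\le2^{-8\cdot2^T}$. Call its last gate layer $0$.

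We add $T$ layers, supposing first that their gates compute $\sigma^2/2$. At layer $k$ we maintain

$$\kappa^{2^k}N_j=P_j-Q_j\qquad(0\le j\le k),$$

where $P_j$ and $Q_j$ are sums of at most four distinct gates of that layer. Initially $P_0=\kappa$ and $Q_0=0$.

Because $N_0=1$, each of $N_0,\dots,N_{k+1}$ is a product, or a sum or difference of two products, of numbers represented at layer $k$. Each product is represented by four new gates through

$$(P-Q)(P'-Q')=\tfrac12\big[(P+P')^2+(Q+Q')^2-(P+Q')^2-(Q+P')^2\big].$$

The bounds on $m_{gj}$ hold. At the last layer, take $Y_+=P_T$ and $Y_-=Q_T$. This uses $O(T^2)$ gates, and we add idle gates if necessary.

By induction, the ideal gate values at layer $k$ are at most $(32\kappa)^{2^k}/32$. In the actual circuit, these layers have values at most $\kappa$ and satisfy $\sigma^2\le64\kappa^2\le\kappa$. Hence each actual value at layer $k$ lies between its ideal value and $(1+\kappa)^{2^k-1}$ times that value. Consequently,

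$$\big|Y_+-Y_--\kappa^{2^T}N_T\big|\le2^{T+1}\kappa\cdot\tfrac18(32\kappa)^{2^T}<\kappa^{2^T}.$$

As $N_T$ is a nonzero integer, the assertion follows. □

### 3.2 A sum of norms

Fix a circuit with $Y_+\ne Y_-$ and an integer $\Lambda\ge1$. Consider the following equations in the variables $t_0,t_\pm$ and $a_g,b_g,h_g$, $0\le g\le L$:

$$\begin{aligned}
&t_++t_-=t_0,\qquad b_0=t_0-\sum_{g\ge1}m_{g0}a_g,\\
&b_j=\sum_{g>j}m_{gj}a_g+m_{+j}t_++m_{-j}t_-\qquad(1\le j\le L),\\
&h_0=b_0,\qquad h_{j-1}=2h_j\quad(1\le j\le L),\qquad a_0=h_L.
\end{aligned}\tag{3.6}$$

The last line imposes $a_0=\delta b_0$. Add further variables and equations

$$(v_{4g+1},v_{4g+2},v_{4g+3},v_{4g+4})=(t_+,\ a_g+b_g,\ -2b_g,\ a_g+b_g),\qquad0\le g\le L.\tag{3.7}$$

Remove the coefficients $\pm2$ by giving each variable concerned a copy, constrained to equal it. List all variables in a vector $v$, starting with those of (3.7). The system becomes $Av=0$, with $A\in\{0,\pm1\}^{m\times d}$ and $m,d=O(L)$.

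We call $v$ *$\varepsilon$-feasible* if

$$\|Av\|_\infty\le\varepsilon,\qquad|t_0-\Lambda|\le\varepsilon,\qquad-\varepsilon\le v_1\le\Lambda+\varepsilon,$$

and *feasible* if this holds with $\varepsilon=0$. Define

$$\Phi(v)=\sum_{g=0}^L\Big(\sqrt{a_g^2+b_g^2}-b_g\Big),\qquad\Psi(v)=\sum_{g=0}^L(\beta_ga_g-\eta_gb_g),\tag{3.8}$$

where $(\beta_g,\eta_g)=(\sigma_g,y_g)$ for $g\ge1$, and $(\beta_0,1-\eta_0)=(\delta,1)/\sqrt{1+\delta^2}$. Then $\beta_g,\eta_g\in[0,\delta]$, and each $(\beta_g,1-\eta_g)$ is a unit vector. Thus $\Phi\ge\Psi$ by the Cauchy–Schwarz inequality.

Let $v^+$ be the feasible vector with $t_+=\Lambda$ and

$$a_g=\sigma_gb_g/(1-y_g)\qquad(1\le g\le L).$$

It is determined by backward recursion in (3.6). Define $v^-$ in the same way, with $t_-=\Lambda$.

For both vectors, $8L\delta\le1$ and backward induction give $0\le a_g\le2\delta b_g$ and $0\le b_g\le2\Lambda$. Hence every variable has modulus at most $4\Lambda$, and the moduli of the terms in any equation sum to at most $8\Lambda$.

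Let $v^*$ be $v^+$ if $Y_+>Y_-$, and $v^-$ otherwise.

**Lemma 3.2** *We have $\Phi(v^\pm)=\Lambda(y_0-Y_\pm)$, and $v^*$ is the unique feasible minimizer of $\Phi$. Every $\varepsilon$-feasible $v$ satisfies $\Psi(v)\ge\Phi(v^*)-O(L^2\delta\varepsilon)$.*

**Proof:** Let $v$ be $\varepsilon$-feasible. Each equation of (3.6) holds up to $O(L\varepsilon)$, and the halving chain gives $a_0=\delta b_0+O(\varepsilon)$. Note that $\beta_0\delta-\eta_0=y_0$ and

$$\sum_{g\ge1}\sigma_ga_g=\sum_{j\ge0}y_j\sum_{g>j}m_{gj}a_g.$$

Substituting (3.6) cancels all $b_j$ in $\Psi$, and leaves

$$\Psi(v)=y_0t_0-t_+Y_+-t_-Y_-+O(L^2\delta\varepsilon).$$

Since $Y_\pm\le L\delta$, this is at least $\Lambda(y_0-\max Y_\pm)-O(L^2\delta\varepsilon)$.

Finally, $\Phi(v)=\Psi(v)$ exactly when every $(a_g,b_g)$ is a nonnegative multiple of $(\beta_g,1-\eta_g)$. This holds for $v^\pm$. Together with the optimal choice of $t_\pm$, it determines $v^*$. □

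### 3.3 Two arrays

Let $M\ge6(m+d)+20$. An *array* is a function on the *sites* $z\in\mathbb Z_M^2$, where $z_1$ is the column and $z_2$ the row. Put

$$\partial V(z)=V(z)-V(z-e_2),\qquad\Delta V(z)=\partial V(z)-\partial V(z-e_1).$$

The *window* $\mathcal W$ consists of columns $0,\dots,6m+5$ and rows $-6,\dots,6d+5$. Its columns $2k,2k+1$ form *strip* $k$. The two sites of a strip in one row form a *pair*.

Write $A=A^+-A^-$ for the positive and negative parts of $A$. For $v\in\ker A$, we define an array $U_1(v)$ that is constant on each pair. All entries not listed below are zero.

- A *side strip with pattern* $\pi\in\{0,1\}^d$ has $-\pi_jv_j$ in row $3j-1$ and $(1-\pi_j)v_j$ in row $3j$, for $1\le j\le d$. Strip $0$ has pattern $0$. For $1\le i\le m$, strips $3i-2$ and $3i$ have patterns $A_{i\cdot}^+$ and $A_{i\cdot}^-$, respectively.
- Strip $3i-1$ is a *sum strip*. With $S_j=\sum_{k\le j}A_{ik}v_k$, its entries in rows $3j-2$, $3j-1$, $3j$ are
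$$S_{j-1},\qquad S_{j-1}-A^-_{ij}v_j,\qquad S_{j-1}+(1-A^-_{ij})v_j.$$
- Strip $3m+1$ is the *gate strip*. For $0\le g\le L$, it has $b_g+a_g$ in rows $12g+6,\dots,12g+8$, and $-b_g+a_g$ in rows $12g+9,\dots,12g+11$.

A pair is *blank* if it has no listed entry, or if its listed expression vanishes identically on $\mathbb R^d$. In particular, strip $3m+2$ is blank.

Since $S_d=0$, the values of $\partial U_1(v)$ in rows $3j-1$, $3j$, $3j+1$ are

$$\begin{aligned}
\text{side strip:}&\quad-\pi_jv_j,\quad v_j,\quad-(1-\pi_j)v_j;\\
\text{sum strip:}&\quad-A^-_{ij}v_j,\quad v_j,\quad-(1-A^+_{ij})v_j.
\end{aligned}\tag{3.9}$$

The six sites of gate $g$ in the left column of the gate strip are called *active*. The array $U_2(v)$ equals $U_1(v)$, except that $a_g$ changes sign at these sites. Thus, at the active sites,

$$(U_1,U_2)=\begin{cases}(b_g+a_g,\ b_g-a_g)&\text{in the lower three rows},\\-(b_g-a_g,\ b_g+a_g)&\text{in the upper three rows}.\end{cases}\tag{3.10}$$

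For $l=1,2$, define the set of *holes*

$$H_l=\{z:\ \Delta U_l(v)(z)\ne0\text{ for some }v\in\ker A\}.$$

It can be computed by Gaussian elimination. Odd columns contain no holes, except for holes of $H_2$ in the gate strip, in rows divisible by $6$. Call $z\in\mathcal W$ *inner* if $z_1$ is odd and $6\nmid z_2$. Inner sites are never holes.

Let $\psi(z)=(-1)^{z_1+\lfloor z_2/3\rfloor}$. Summation by parts on each $2\times6$ block gives, for every array $V$,

$$\sum_{z\in\mathcal W}\psi(z)V(z)=\sum_{z\text{ inner}}\theta(z)\Delta V(z),\tag{3.11}$$

where $\theta=1,2,3,2,1$ for $z_2\equiv1,2,3,4,5\pmod6$.

Next, assign to every pair an interval with integer endpoints. The assignment is *admissible* if:

1. blank pairs receive $[0,0]$;
2. the lower three pairs of each gate have left endpoint $0$, and the upper three have right endpoint $0$;
3. in strip $0$, the pairs displaying $t_0$ and $v_1$ receive $[\Lambda,\Lambda]$ and $[0,\Lambda]$, respectively;
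4. each interval contains all values of $U_1(v^\pm)$ and $U_2(v^\pm)$ on its pair.

The values in condition 4 have modulus at most $12\Lambda$. Hence, setting all endpoints not prescribed by conditions 1–3 to $\pm12\Lambda$ gives an admissible assignment. It can be written down without evaluating the circuit.

Fix an admissible assignment. Let $\tau(z)$ be the left endpoint of the interval at $z$ if $\psi(z)=1$, and the right endpoint otherwise. Set $\tau=0$ outside $\mathcal W$. Then $W:=-\sum\psi\tau$ is the total length of the intervals.

**Lemma 3.3** *Suppose that the arrays $V_1,V_2$ satisfy*

$$\sum_{z\notin H_l}|\Delta V_l(z)|\le2E,\qquad\psi(V_l-\tau)\ge-E\ \text{ on }\mathcal W.$$

*Put $v^l_j=\partial V_l(0,3j)$. Then $v^l$ is $O(LE)$-feasible. At the active sites, $V_l$ agrees up to $O(LE)$ with component $l$ of (3.10), evaluated at $v^l$. If $E=0$, then $V_1=U_1(v^1)$ on $\mathcal W$.*

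**Proof:** In a strip, let $J(j)$ be the right entry of $V_l$ in row $j$ minus the left entry. Along a stretch without holes in the right column, $J$ varies by at most $2E$. A blank pair gives $J\le2E$ if $\psi=1$ at its left site, and $J\ge-2E$ otherwise.

If the stretch contains blank pairs of both kinds, then $J=O(E)$ throughout it. The two one-sided bounds on each pair then put both entries within $O(E)$ of its interval. By rows $-6,\dots,-1$, this applies to every whole strip, except the gate strip when $l=2$. There it applies to each blank block of rows $12g,\dots,12g+5$.

We also use the following transfer rule, which follows from the definition of $H_l$. If $\partial U_l(v)$ is the same linear form on $\ker A$ along a horizontal stretch, then $\partial V_l$ varies by at most $2E$ along it.

By this rule, $\partial V_l=v_j^l+O(E)$ in row $3j$ of all side and sum strips. The blank pairs now determine all entries of each side strip, up to $O(E)$. Each sum strip receives its differences in rows $3j-1$ from the right, and those in rows $3j+1$ from the left. Therefore (3.9) holds for $V_l$ and $v^l$ up to $O(E)$.

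Summing between the blank rows $1$ and $3d+1$ gives $(Av^l)_i=O(dE)$. Strip $0$ gives the bounds on $t_0$ and $v_1$. Thus $v^l$ is $O(LE)$-feasible.

In the gate strip, the differences in rows not divisible by $3$ are $O(E)$, by transfer from the blank strip on its right. For $l=1$, its left column receives $v^1_{4g+2}$ and $v^1_{4g+3}$ from the left, in rows $12g+6$ and $12g+9$. Sum upward from the blank row $12g+5$. For $l=2$, it receives $v^2_{4g+3}$ and $v^2_{4g+4}$ in rows $12g+9$ and $12g+12$. Sum downward from the blank row $12g+12$. Together with (3.7), this proves the assertion about active sites.

When $E=0$, these steps determine every entry of $V_1$ on $\mathcal W$. □

### 3.4 The image

Let $w\ge5$, $\mu\ge50w^2$ and $n=wM$. For an image, write

$$\Delta_hx(i)=x(i)-x(i-he_1)-x(i-he_2)+x(i-he_1-he_2).$$

Let $C_j$ be the *checker* with value $1$ at the pixels $j$ and $j+e_1+e_2$, value $-1$ at $j+e_1$ and $j+e_2$, and value $0$ elsewhere. Telescoping gives

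$$\Delta_wx=w^2\Delta_1Kx=w^2\sum_j(Kx)(j)\,C_j.\tag{3.12}$$

The gradient of $C_j$ is supported in $j+\{-1,0,1\}^2$. Its total variation is $c_1+1<13$, where $c_1=3+3\sqrt2+2\sqrt5$.

Put $o_1=(1,-1)$ and $o_2=(-1,1)$. We turn two arrays $q=(q_1,q_2)$ into the image

$$\mathcal I(q)=-\sum_z\big(q_1(z)C_{wz+o_1}+q_2(z)C_{wz+o_2}\big).$$

The gradients of the two checkers at $z$ are supported in the *cell* $wz+\{-2,\dots,2\}^2$. The cells are disjoint because $w\ge5$. Within a cell, the two supports meet only at $wz$, where $D_{wz}\mathcal I(q)=q(z)$. Hence

$$\sum_i\|D_i\mathcal I(q)\|=\sum_z\big(\|q(z)\|+c_1\|q(z)\|_1\big).\tag{3.13}$$

Moreover, $K\mathcal I(q)$ equals $-w^{-2}\Delta q_l(z)$ at the pixel $wz+o_l$, and vanishes at all other pixels.

Our instance is

$$\bar x=\mathcal I(-\tau,-\tau),\qquad f=K\bar x,\qquad\Omega=\mathbb Z_n^2\setminus\{wz+o_l:\ z\in H_l,\ l=1,2\}.$$

At most $2n^2/w^2$ pixels are missing. For $v\in\ker A$, the image

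$$x(v)=\mathcal I\big(U_1(v)-\tau,\ U_2(v)-\tau\big)$$

satisfies $Kx(v)=f$ on $\Omega$.

Define $F_0=(2c_1+\sqrt2)W$, and $\chi(q)=\sqrt2\|q\|-\|q\|_1\ge0$ for $q\in\mathbb R^2$. Suppose that $q_l=U_l(v)-\tau$ satisfies $\psi q_l\ge0$ for $l=1,2$, as it does for $v^\pm$. By (3.11), $\sum|q_l|=\sum\psi q_l=W$. Also, $\chi(q(z))$ equals $2\big(\sqrt{a_g^2+b_g^2}-b_g\big)$ at each active site of gate $g$, and vanishes elsewhere. So (3.13) yields

$$F(x(v))=F_0+6\sqrt2\,\Phi(v).\tag{3.14}$$

This is the exact cancellation that we need. It remains to exclude all other images.

For an arbitrary image $x$, put $q(z)=D_{wz}x$ and $V_l=q_l+\tau$. Define

$$\rho=w^2\sum_{i\in\Omega}|(Kx-f)(i)|,\qquad\nu=\sum_{l=1}^2\sum_{z\in\mathcal W}\max\{0,-\psi(z)q_l(z)\},\qquad E=\rho+\nu.$$

Let $T_{\rm out}$ be the sum of $\|D_ix\|$ over the pixels outside the cells of $\mathcal W$.

**Lemma 3.4** *These $V_1,V_2,E$ satisfy the hypotheses of Lemma 3.3, and*

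$$F(x)\ge F_0+T_{\rm out}+E+\frac1{\sqrt2}\sum_{z\in\mathcal W}\chi(q(z)).\tag{3.15}$$

**Proof:** For $o\in\{-2,\dots,2\}^2$, put $X^o(z)=D_{wz+o}(x-\bar x)$. In particular, $X^0=(V_1,V_2)$. By (3.12),

$$\Delta X^o(z)=w^2\sum_j(Kx-f)(j)\,D_{wz+o}C_j.\tag{3.16}$$

A missing pixel $j=wz'+o_l$ contributes only when $z'=z$. When $o=0$, it contributes only to component $l$. For $o=0$, every pixel $j$ contributes to at most one site, with coefficients of modulus at most $2$. Hence $\sum_{z\notin H_l}|\Delta V_l(z)|\le2\rho$. The other hypothesis of Lemma 3.3 follows from the definition of $\nu$.

No missing pixel contributes at an inner site, so $\sum_o\sum_{z\text{ inner}}\|\Delta X^o(z)\|\le13\rho$. The triangle inequality and (3.11) give

$$\sum_{o\ne0}\sum_{z\in\mathcal W}\|D_{wz+o}x\|\ge\sum_{o\ne0}\Big\|\sum_{z\in\mathcal W}\psi(z)D_{wz+o}x\Big\|\ge2c_1W-39\rho.$$

For $o=0$, identity (3.11) gives $\sum_{\mathcal W}\psi q_l\ge W-6\rho$. Therefore

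$$\sqrt2\sum_{z\in\mathcal W}\|q(z)\|\ge2W-12\rho+2\nu+\sum_{z\in\mathcal W}\chi(q(z)).$$

The fidelity term is at least $50\rho$, and $50-39-6\sqrt2>1$. Adding the three estimates proves (3.15). □

**Theorem 3.1** *There is an absolute constant $L_0$ with the following property. Let $w\ge5$ and $\mu\ge50w^2$, and let the circuit have $L\ge L_0$ gates and $Y_+\ne Y_-$. For every admissible assignment, $x(v^*)$ is the unique minimizer of both (1.1) and (1.2).*

**Proof:** Let $x$ be arbitrary, and take $v^1,v^2$ from Lemma 3.3. At an active site of gate $g$, put $P=|q_1|$ and $Q=|q_2|$. By Cauchy–Schwarz, for either sign,

$$\chi(q)=\sqrt{(P-Q)^2+(P+Q)^2}-(P+Q)\ge\pm\beta_g(P-Q)-\eta_g(P+Q).$$

At these sites $\tau=0$, so $|q_l|=\psi V_l+O(E)$. By Lemma 3.3, up to $O(LE)$,

$$(P,Q)=\begin{cases}(b_g^1+a_g^1,\ b_g^2-a_g^2)&\text{in the lower rows},\\(b_g^1-a_g^1,\ b_g^2+a_g^2)&\text{in the upper rows},\end{cases}$$

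where the superscripts refer to $v^1$ and $v^2$. Choose the plus sign in the lower rows and the minus sign in the upper rows. Summing and applying Lemma 3.2, we obtain

$$\sum_{z\text{ active}}\chi(q(z))\ge6\Psi(v^1)+6\Psi(v^2)-O(L^2\delta E)\ge12\Phi(v^*)-O(L^3\delta E).$$

Since $\delta=2^{-L}$, the last error is at most $E/2$ for $L\ge L_0$. By (3.14) and (3.15),

$$F(x)\ge F(x(v^*))+T_{\rm out}+\frac E2+\frac1{\sqrt2}\sum_{z\in\mathcal W\text{ not active}}\chi(q(z)).$$

Thus $x(v^*)$ is a minimizer.

For any minimizer $x$, the last three terms vanish. At the sites of $\mathcal W$ that are not active, $q_1$ and $q_2$ then have equal moduli and the same sign, so $V_1=V_2$ there. Hence $v^1=v^2=:v$. By Lemma 3.3, $v$ is feasible and $V_l=U_l(v)$ on $\mathcal W$. This also holds outside $\mathcal W$, because $T_{\rm out}=0$.

Put $x'=x-x(v)$. We have $Kx'=0$ on $\Omega$ and $D_{wz}x'=0$ for all $z$. Applying $D_{wz}$ to (3.12) gives $(Kx')(wz+o_l)=0$. So $Kx'=0$ everywhere, and $\Delta_wx'=0$.

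Choose residues $o$ modulo $w$ that include $\{-2,\dots,2\}^2$. Each array $z\mapsto D_{wz+o}x'$ has zero mixed difference. It also vanishes outside $\mathcal W$, hence on a full row and a full column. It therefore vanishes identically. Thus $x'$ is constant, and $Kx'=0$ gives $x'=0$.

Now (3.14) and Lemma 3.2 imply $v=v^*$. Finally, $x(v^*)$ is feasible for (1.2), whose objective agrees with $F$ on its feasible set. □

By combining Lemma 3.1 and Theorem 3.1, we obtain the first main result.

**Theorem 3.2** *Fix $w\ge5$ and $\mu\ge50w^2$. Given a straight-line program, one can construct in polynomial time an image $\bar x\in\{0,\pm1,\pm12\}^{n\times n}$, a mask $\Omega$ omitting at most $2n^2/w^2$ pixels, and a pixel $i_0$, with the following property. For $f=K\bar x$, the models (1.1) and (1.2) have the same unique minimizer $x^*$, and*

$$x^*(i_0)=\begin{cases}1&\text{if the output of the program is positive},\\0&\text{otherwise}.\end{cases}$$

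*In particular, computing a pixel of the minimizer with error less than $1/2$ is PosSLP-hard.*

**Proof:** Take the circuit of Lemma 3.1, $\Lambda=1$, $M=6(m+d)+20$, and the assignment whose free endpoints are $\pm12$. At the site $z=(1,3)$ we have $\tau(z)=0$ and $U_1(v)(z)=v_1=t_+$. Hence $x(v)(wz+e_1)=t_+$, and we take $i_0=wz+e_1$. □

Both models commute with affine changes of the gray scale. After scaling $\bar x$ into $[0,1]$, the error threshold becomes $1/48$.

## 4 Iteration complexity of the linearized ADMM

Assume $4rs>9$, and let $x^*$ minimize $F$. There is a multiplier $\lambda^*$ with

$$B^T\lambda^*=0,\qquad-\lambda^*\in\partial\Theta(Bx^*-\hat f),$$

where $\partial$ now denotes the subdifferential. Every such multiplier satisfies $\|\lambda^*\|^2\le n^2(1+\mu^2)$.

We use the standard contraction argument of [15, 17], with an arbitrary image as the comparison point.

**Lemma 4.1** *Let $0\le\alpha_k\le2\alpha_k^*$. For every image $x'$, the point $u'=(x',\lambda^*)$ satisfies*

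$$\|u^{k+1}-u'\|_G^2\le\|u^k-u'\|_G^2-\alpha_k(2\alpha_k^*-\alpha_k)\|u^k-\tilde u^k\|_G^2+8\big(F(x')-F(x^*)\big).\tag{4.17}$$

**Proof:** Put $\zeta'=Bx'-\hat f$ and $e=(e_x,e_\lambda)=u^k-\tilde u^k$. The first step of (2.3) gives $-p^k\in\partial\Theta(\zeta^k)$. Adding the subgradient inequalities for $p^k$ and $\lambda^*$, and using $B^T\lambda^*=0$, we get

$$F(x')-F(x^*)\ge(p^k-\lambda^*)^T(\zeta^k-\zeta').$$

Substitute

$$\zeta^k-\zeta'=B(\tilde x^k-x')-se_\lambda,\qquad B^Tp^k=-re_x,\qquad p^k=\tilde\lambda^k-Be_x/s.$$

This gives

$$(u^k-u')^TGe\ge\alpha_k^*\|e\|_G^2-\big(F(x')-F(x^*)\big).$$

Expanding $\|u^k-\alpha_ke-u'\|_G^2$ and using $\alpha_k\le4$ proves the assertion. □

**Theorem 4.1** *Fix $w\ge5$, $\mu\ge50w^2$, and $r,s>0$ with $4rs>9$. There are constants $\Lambda,c>0$ such that the following holds for every sufficiently large multiple $n$ of $w$.*

*There are an integer image $\bar x$ with $\|\bar x\|_\infty\le12\Lambda$ and a mask omitting at most $2n^2/w^2$ pixels, for which (1.1) with $f=K\bar x$ has a unique minimizer $x^*\ne0$. Start (2.3) with $\lambda^0=0$, and with $x^0=0$ or $x^0=P_\Omega f$ extended by zero. For any steps $0\le\alpha_k\le2\alpha_k^*$,*

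$$\|x^k-x^*\|\ge0.3\,\|x^*\|\qquad\text{for all }k\le2^{2^{cn}}.$$

**Proof:** Here the constants in $O(\cdot)$ may depend on $w,\mu,r,s$, but not on $L$ or $\Lambda$.

Take the circuit $y_g=\phi(y_{g-1})$, with $Y_+=y_L$ and $Y_-=0$. Choose $L$ proportional to $n$, small enough for the construction to fit with $M=n/w$. Use the smallest admissible intervals, and put $x^\pm=x(v^\pm)$. By Theorem 3.1, $x^*=x^+$. By (3.14),

$$F(x^-)-F(x^+)=6\sqrt2\,\Lambda y_L\le6\sqrt2\,\Lambda\,2^{-2^L}.\tag{4.18}$$

There are at least $L$ side strips, and by (3.7) each displays at least $L$ copies of $t_+$. Thus $\|x^+-x^-\|\ge L\Lambda$.

Consider a pair outside the gate strip, with values $U^+$ and $U^-$ for $v^+$ and $v^-$. Its endpoints are within $1$ of these two values. For either sign, the moduli of the two entries of $U^\pm-\tau$ are therefore within $1$ of $0$ and $|U^+-U^-|$, in some order.

There are $O(L^2)$ such pairs, and the gate strip has $O(L)$ entries of size $O(\Lambda)$. Since $\|\mathcal I(q)\|=2\|q\|$, we conclude that

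$$\|x^\pm\|=\frac1{\sqrt2}\|x^+-x^-\|+O(L+\sqrt L\,\Lambda).$$

The formula for $K\mathcal I(q)$ and the bound $\|\Delta q_l\|\le4\|q_l\|$ give

$$\|x^0\|\le\|Kx^+\|\le2w^{-2}\|x^+\|\le0.08\,\|x^+\|.$$

Sum (4.17) with $x'=x^-$, and use (4.18) and $\|\lambda^*\|=O(L)$. For $k\le2^{2^L}$, we obtain

$$\|x^k-x^-\|\le\|x^0\|+\|x^-\|+O(L+\sqrt\Lambda).$$

The triangle inequality now yields

$$\frac{\|x^k-x^+\|}{\|x^+\|}\ge\sqrt2-1.08-O\Big(\frac1\Lambda+\frac1{\sqrt L}\Big).$$

Since $\sqrt2-1.08>0.33$, it suffices to fix a large integer $\Lambda$ and let $n$ be large. □

Theorem 4.1 covers the extension step for every $\gamma\in(0,2)$. It also covers the classical linearized ADMM, with $\alpha_k=1$ and $rs\ge9$, because then $\alpha_k^*\ge1/2$.

The next result shows that the doubly exponential order is correct, up to the power of $n$ in the top exponent.

**Theorem 4.2** *Fix $w$, $\Lambda$, $\gamma\in(0,2)$, and positive rationals $\mu,r,s$ with $4rs>9$. Let $\Omega\ne\emptyset$ and $f=K\bar x$, where $\bar x$ is an integer image with $\|\bar x\|_\infty\le12\Lambda$. Run (2.3) with $\alpha_k=\gamma\alpha_k^*$ from either start in Theorem 4.1. Then $x^k$ is within distance $1$ of a minimizer for all $k\ge2^{2^{Cn^4}}$, where $C$ depends only on the fixed parameters.*

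**Proof:** Let $\mathcal U^*$ be the set of pairs $(x^*,\lambda^*)$. These are the fixed points of the continuous map $u\mapsto\tilde u$. The inequality $F(x^*)\le F(0)$ bounds both the oscillation of $x^*$ and one of its local averages. So $\mathcal U^*$, and by (4.17) all iterates, lie in a ball $\mathcal B$ of integer radius $n^{O(1)}$.

Let $\mathcal S$ be the compact set of $u\in\mathcal B$ with $\|u-u^*\|_G^2\ge r$ for all $u^*\in\mathcal U^*$. We may assume that it is nonempty. Then

$$\varepsilon_0=\min_{u\in\mathcal S}\|u-\tilde u\|_G^2>0.$$

The half-line $[\varepsilon_0,\infty)$ is defined by an $\exists\forall$ formula with $O(n^2)$ quantified variables. Its polynomials have bounded degree and integer coefficients of $O(\log n)$ bits.

We apply quantifier elimination [3, Theorem 14.16]. For two blocks of at most $N$ variables, one free variable and bounded degree, it multiplies the coefficient bit size by at most $2^{O(N^2)}$. Hence $\varepsilon_0$ is a root of a nonzero integer polynomial whose coefficients have $2^{O(n^4)}$ bits. Cauchy's root bound gives $\varepsilon_0\ge2^{-2^{O(n^4)}}$.

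While $u^k\in\mathcal S$, inequality (4.17) decreases $\|u^k-u^*\|_G^2$ by at least

$$\gamma(2-\gamma)\Big(1-\frac3{2\sqrt{rs}}\Big)^2\varepsilon_0.$$

The sequence therefore leaves $\mathcal S$ within the stated number of steps. It never returns, because its $G$-distance to $\mathcal U^*$ is nonincreasing. □

## 5 Conclusions

For the average kernel with $w\ge5$ and $\mu\ge50w^2$, the isotropic partial convolution model can decide the sign of an arbitrary integer arithmetic circuit and display the answer in one pixel. Approximating the restored image is therefore PosSLP-hard, although its optimal value is easy to approximate. For fixed rational parameters with $4rs>9$ and a sufficiently large fixed gray range, the worst-case iteration count of the linearized ADMM with extension step lies between $2^{2^{cn}}$ and $2^{2^{Cn^4}}$.

These results concern artificial textures and designed masks, so they do not conflict with the experiments in [15]. We have not treated random masks, smaller fidelity weights, or Gaussian and disk kernels. Theorem 4.1 also does not cover parameters $r,s$ tuned after seeing the instance. These cases are left to future work.
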